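# Sampling Spanning Trees in $\tilde O(\sqrt n+D)$ Rounds in the CONGEST Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a CONGEST algorithm that samples an exactly uniform spanning tree of any connected $n$-vertex network of diameter $D$ in $\tilde O(\sqrt n+D)$ rounds, with high probability and in expectation. On networks that exclude a fixed minor it takes $\tilde O(D)$ rounds. The same bounds hold for weighted spanning trees with polynomially bounded positive integer weights. For this weighted problem, $\tilde O(\sqrt n+D)$ is optimal in the worst case up to polylogarithmic factors. The best published bounds we know are $\tilde O(\sqrt m\,D)$ for unweighted graphs with $m$ edges, and the $\tilde O(n)$ obtained by simulating a Broadcast Congested Clique sampler.

The algorithm solves $O(\log^2 n)$ Laplacian systems, and our main technical contribution is a solver for them. It uses no sparsifiers, low-stretch trees or vertex elimination. Its only non-local operation is summation over disjoint connected subgraphs of the network. For polynomially bounded weights and inverse polynomial error it takes $\tilde O(\sqrt n+D)$ rounds. This replaces the $n^{o(1)}$ overhead of Forster, Goranci, Liu, Peng, Sun and Ye (FOCS 2021) with a polylogarithmic one.

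## 1 Introduction

Random spanning trees tie together determinants, electrical networks and random walks. Aldous [Ald90] and Broder [Bro89] showed how to read a uniform spanning tree off a walk that covers the graph, and Wilson [Wil96] gave a faster method based on loop erasure. Shortcutting the walk [KM09] eventually led to almost-linear running time [Sch18], and Markov chain methods led to nearly-linear time approximate sampling [ALO+21]. Applications include graph sparsification [GRV09] and the traveling salesman problem [KKO21].

The distributed problem was studied by Das Sarma, Nanongkai, Pandurangan and Tetali [DNPT13], who ran the Aldous–Broder walk in $\tilde O(\sqrt m\,D)$ CONGEST rounds. Pemmaraju, Roy and Sobel [PRS25] gave the first sublinear-round sampler in the Congested Clique. Anari and Haqi [AH26] then gave an approximate sampler that takes polylogarithmically many rounds, even in the broadcast version of that model.

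These last two algorithms depend on all-to-all communication, and [PRS25] names CONGEST as a model in which the problem remains poorly understood. Simulating one round of all-to-all broadcast can cost $\Theta(n)$ CONGEST rounds. Even for a general planar network of diameter $\sqrt n$, none of the results above gives a sublinear bound. By comparison, a *minimum* spanning tree takes $\tilde O(\sqrt n+D)$ rounds in general [KP98] and $\tilde O(D)$ rounds on planar networks [GH16]. We show that the same bounds hold for a random spanning tree.

### 1.1 Preliminaries

The network $G=(V,E)$ is simple and connected, with $n$ vertices, $m$ edges and hop diameter $D$. Edge weights $w_e$ are integers of size at most $W=n^{O(1)}$. We write $\mu_w$ for the distribution on spanning trees with $\mu_w(T)\propto\prod_{e\in T}w_e$. Unit weights give the uniform distribution.

Let $B$ be a signed edge–vertex incidence matrix and let $L=B^\top\operatorname{diag}(w)B$ be the Laplacian, with pseudoinverse $L^+$. Its nonzero eigenvalues lie in $[n^{-2},2nW]$. We write $\|x\|_M^2=x^\top Mx$, and $M[v,*]$ for row $v$ of $M$. The symbol $\preceq$ is the positive semidefinite order. The symbol $\le$, and scalar functions such as $f^2$ and $\ln g$, apply entrywise.

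The notation $\tilde O$ hides powers of $\log n$. "With high probability" means with probability at least $1-n^{-c}$ for any desired constant $c$.

### 1.2 Our Results

An *aggregation* computes a sum inside each of a collection of disjoint connected subgraphs. Let $Q\ge D$ be an upper bound on the number of rounds needed for one aggregation on $G$. Section 1.6 gives the definition and the known bounds.

**Main Result: Exact Sampling from Polylogarithmically Many Aggregations**

**Theorem 1.** *For every connected network with positive integer weights bounded by $n^{O(1)}$, a spanning tree with distribution exactly $\mu_w$ can be sampled in $\tilde O(Q)$ CONGEST rounds, with high probability and in expectation. Local computation takes expected polynomial time.*

**Corollary 1.** *Under the same assumptions, the number of rounds is*

- *$\tilde O(\sqrt n+D)$ on every network;*
- *$\tilde O(D)$ on networks that exclude a fixed minor;*
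- *$\tilde O(\mathrm{SQ}(G))$, where $\mathrm{SQ}$ is the shortcut quality, if the vertices know the unweighted topology in advance.*

**Laplacian Systems from Polylogarithmically Many Aggregations**

**Theorem 2.** *Let the weights be nonnegative integers bounded by $n^{O(1)}$, with the positive-weight edges forming a connected spanning subgraph. Let $b\perp\mathbf 1$ have $O(\log n)$-bit fixed-point entries, with $b(v)$ held by $v$, and let $0<\epsilon\le 1/2$. A randomized CONGEST algorithm running in $\tilde O(Q\log^2(1/\epsilon))$ rounds gives each vertex $v$ a number $x(v)$ such that, with high probability,*
$$\|x-L^+b\|_L\le\epsilon\,\|L^+b\|_L .$$

At inverse polynomial error, the best earlier bounds we know are $n^{o(1)}(\sqrt n+D)$ rounds [FGL+21] and, for known topology, $n^{o(1)}\,\mathrm{SQ}(G)$ rounds [ALH+22].

### 1.3 Overview of Our Algorithm and Key Techniques

**A sequential algorithm.** Imagine a hidden tree $T\sim\mu_w$. A *noisy copy* of $T$ is a random set $F$ that contains each edge of $T$ with probability $3/4$ and each other edge with probability $1/2$, independently. The posterior distribution of $T$ is obtained by tripling the weights of the edges in $F$. After $O(\log n)$ noisy copies, $T$ is determined with high probability.

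It is therefore enough to generate a noisy copy without knowing $T$. We do this by inverting a piecewise linear map whose Jacobian is a ratio of spanning tree counts. Put
$$h(t)=\tfrac12\operatorname{dist}(t,\mathbb Z),\qquad \Pi=BL^+B^\top\operatorname{diag}(w).$$

> **Outline 1. One phase of the sampler**
> 1. Draw $U$ uniformly from $[0,1)^E$.
> 2. Solve $\theta+\Pi h(\theta)=U$ by iterating $\theta\leftarrow U-\Pi h(\theta)$.
> 3. Let $F=\{e:\theta_e\bmod 1\in[0,1/2)\}$.
> 4. Triple the weight of every edge in $F$.

**A first attempt in CONGEST.** Each iteration of step 2 is one Laplacian solve, so we could call the solver of [FGL+21]. That solver eliminates vertices recursively and embeds the resulting graphs in the network. The overheads of its recursion levels multiply, which costs a factor $n^{o(1)}$.

**A solver that never changes the graph.** We instead approximate the inverse of $A=L+\lambda I$ by
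$$Z=\sum_\psi\frac{\psi\psi^\top}{\psi^\top A\psi}.$$
The vectors $\psi$ have connected supports and fall into $O(\log^2n)$ classes, with disjoint supports inside each class. Applying $Z$ takes one aggregation per class.

To find these vectors, consider $R=\lambda(L+\lambda I)^{-1}$. Row $v$ of $R$ is the distribution of a continuous-time walk from $v$ stopped at rate $\lambda$. We apply $R$ to a few random positive vectors and label each vertex by the *logarithms* of the results. The vectors $\psi$ are hat functions of these labels.

Two facts drive the analysis. First, vertices with nearby labels have overlapping rows in $R$. This lets us bound the coefficients needed to represent a function $f$ by the variance of $f$ under a row of $R$. Second, the squared gradient of the labels is bounded entrywise by $Ap$ for a small vector $p$. One summation by parts combines the two facts.

**Bootstrapping.** Computing the labels itself requires a solver. We start with a large $\lambda$ and halve it repeatedly. The preconditioner for one scale solves the next scale to high accuracy, so its losses do not carry over.

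> **Outline 2. The solver**
> 1. Choose $\lambda_0$ so large that $L+\lambda_0I$ is well conditioned, and set $\lambda_j=2^{-j}\lambda_0$.
> 2. For $k=0,1,\dots,K=O(\log n)$:
>    - compute the labels of scale $k$, using $Z_{k-1}$ as a preconditioner if $k>0$;
>    - form $Z_k$ from the labels of scales $0,\dots,k$.
> 3. Solve $Lx=b$ using $Z_K$ as a preconditioner.

### 1.4 Barriers to Further Improvements

In *spanning connected subgraph verification*, the vertices must decide whether a marked subgraph $H$ is connected and spanning. With a small constant error probability, this requires $\tilde\Omega(\sqrt n)$ rounds on some networks of diameter $O(\log n)$ [DHK+12]. It requires $\tilde\Omega(\mathrm{SQ}(G))$ rounds on every network $G$, even with known topology [HWZ21].

**Proposition 1.** *Suppose a $\rho$-round algorithm on $G$ samples within total variation distance $1/10$ of $\mu_w$ for every $w\in\{1,n^4\}^E$. Then spanning connected subgraph verification on $G$ takes $O(\rho+D)$ rounds, for any constant error probability.*

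*Proof.* Give the edges of $H$ weight $n^4$ and all other edges weight $1$. Suppose $H$ is connected and spanning. An edge outside $H$ belongs to $T\sim\mu_w$ with probability equal to its effective resistance, which is at most $n^{-3}$. Hence $T\subseteq H$ with probability at least $1-1/n$. If $H$ is not connected and spanning, $T\subseteq H$ is impossible. The containment can be tested in $O(D)$ rounds, and we take the majority of a constant number of trials. ∎

The term $\sqrt n$ is therefore necessary for weighted sampling. Moreover, $\rho+D=\tilde\Omega(\mathrm{SQ}(G))$ on every network.

The term $D$ cannot be dropped in general, even without weights. On a cycle, take two opposite arcs of $n/4$ edges. After $o(n)$ rounds their outputs are independent. Yet each must contain the omitted edge with probability $1/4$, and they cannot both contain it.

We do not claim that $\sqrt n$ is optimal for *unweighted* networks of small diameter.

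### 1.5 Other Related Work

Linear systems have been used to sample spanning trees since [KM09], and we claim no novelty for that approach as such. Sampling through repeated noisy observations is a form of stochastic localization [CE22, EM22]. Producing a determinant as the Jacobian of a random equation is an idea from physics [PS79, Nic80]. An, Baker, Kuperberg and Shokrieh [ABKS14] proved the Matrix-Tree theorem by decomposing a torus into cells, which is close in spirit to Lemma 1.

Our preconditioner has the additive multilevel form of Bramble, Pasciak and Xu [BPX90], and Lemma 9 is the standard subspace correction argument [Xu92]. Grouping vertices by smoothed random test vectors is a heuristic from algebraic multigrid [BBKL11, LB12]. Our test vectors are a discrete version of Indyk's $\ell_1$ sketch [Ind06]. Lemma 6 uses a discrete form of Moser's estimate for the logarithm of a positive supersolution [Mos61].

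Repeatedly halving a regularizer appears in [KLM+14, AJSS19]. Rozhoň, Grunau, Haeupler, Zuzic and Li [RGH+22] used scale-by-scale bootstrapping to obtain polylogarithmic overhead for approximate shortest paths. What we add is a choice of basis vectors, with a proof that it gives polylogarithmic condition number on every graph with polynomially bounded weights.

### 1.6 The CONGEST Model and Aggregations

Each vertex is a machine with an $O(\log n)$-bit identifier and private random bits. It knows $n$, $W$ and the weights of its incident edges. In each synchronous round it may send $O(\log n)$ bits to each neighbor. At the end it must know which incident edges are in the tree. In $O(D)$ rounds we elect a leader $\mathsf M$ and build a BFS tree. Data belonging to an edge is kept at its endpoints.

**Definition 1 (Aggregation).** The input is a set of active edges, known to their endpoints, and an $O(\log n)$-bit integer at each vertex. Each vertex must learn the sum of the integers in its connected component of the active subgraph.

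**Fact 1** ([GH16, GH21, HWZ21]; see [ZGY+22, GZ22] for this formulation). *With high probability, an aggregation can be performed in $\tilde O(\sqrt n+D)$ rounds on every network, in $\tilde O(D)$ rounds on networks that exclude a fixed minor, and in $\tilde O(\mathrm{SQ}(G))$ rounds when the topology is known.*

Here $\mathrm{SQ}(G)$ is the least $q$ with the following property. Any disjoint connected vertex sets can be extended to subgraphs of diameter at most $q$, with each edge used by at most $q$ of them. Corollary 1 follows from Theorem 1 and Fact 1.

## 2 Sampling Spanning Trees in $\tilde O(Q)$ Rounds

This section derives Theorem 1 from Theorem 2. We first work with real numbers. Section 2.3 passes to finite precision without introducing sampling error.

### 2.1 Phase 1

Let $\|y\|_w^2=\sum_ew_ey_e^2$. In the corresponding inner product, $\Pi$ is the orthogonal projection onto the range of $B$. Since $h$ is $\frac12$-Lipschitz, the map $\theta\mapsto U-\Pi h(\theta)$ contracts $\|\cdot\|_w$ by a factor of at least two. The equation in Outline 1 therefore has a unique solution for every $U\in\mathbb R^E$.

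**Lemma 1.** *The set $F$ of Outline 1 is distributed as a noisy copy of a tree $T\sim\mu_w$. Each $\theta_e\bmod 1$ has density at most $3/2$.*

*Proof.* The map $\Phi(\theta)=\theta+\Pi h(\theta)$ is a bijection of $\mathbb R^E$ that commutes with integer translations. It induces a bijection of the torus $\mathbb R^E/\mathbb Z^E$, on which $U$ is uniform.

Fix $F\subseteq E$. The points of $[0,1)^E$ that produce $F$ form a box of volume $2^{-m}$. On this box $\Phi$ is affine with linear part $I+\Pi S$, where $S$ is diagonal with entries $s_e=1/2$ on $F$ and $s_e=-1/2$ elsewhere.

Delete one column of $B$ to obtain $B_0$, and set $L_0=B_0^\top\operatorname{diag}(w)B_0$. Then $\Pi=B_0L_0^{-1}B_0^\top\operatorname{diag}(w)$. The identity $\det(I+XY)=\det(I+YX)$ and the Matrix-Tree theorem give
$$\det(I+\Pi S)=\frac{\det\big(B_0^\top\operatorname{diag}(w)(I+S)B_0\big)}{\det L_0}=\sum_T\mu_w(T)\prod_{e\in T}(1+s_e)>0 .$$
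The probability of $F$ is the volume of the image of its box, so
$$\Pr[F]=\sum_T\mu_w(T)\Big(\frac34\Big)^{|T\cap F|}\Big(\frac14\Big)^{|T\setminus F|}\Big(\frac12\Big)^{m-n+1}.\tag{1}$$
This is the law of a noisy copy. Given $F$, the point $\theta\bmod1$ is uniform in its box. Since $\Pr[e\in F]\in[1/2,3/4]$, the density bound follows. ∎

### 2.2 Subsequent Phases

Let $w^0=w$. Phase $t$ runs Outline 1 on $w^{t-1}$ with a fresh vector $U$, and produces $F_t$ and $w^t$.

Fix a power of two $\gamma=\Theta(n^{-c})$ for a constant $c\ge3$. Choose the number of phases $r=\Theta(\log n)$ so that
$$me^{-r/128}\le\gamma,\qquad 3^{r/8}\ge Wm^2/\gamma .$$
All weights remain integers of size at most $3^rW=n^{O(1)}$.

Let $N_e$ count the phases with $e\in F_t$, and put $\hat T=\{e:N_e\ge11r/16\}$. Call the outcome *decisive* if $\hat T$ is a spanning tree and $N_e\le9r/16$ for all $e\notin\hat T$.

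**Lemma 2.**

1. *For each tree $T$, the sequence $\mu_{w^t}(T)$ is a martingale.*
2. *The outcome is decisive with probability at least $1-\gamma$.*
3. *If the outcome is decisive, then $\mu_{w^r}(\hat T)\ge1-\gamma$.*

*Proof.* In (1), the likelihood of $F$ given $T$ is proportional to $3^{|T\cap F|}$. Tripling the weights on $F$ is thus Bayes' rule, which proves part 1.

By induction, $F_1,\dots,F_r$ have the joint law of conditionally independent noisy copies of one tree $T\sim\mu_w$. Given $T$, the count $N_e$ is binomial with mean $3r/4$ if $e\in T$ and mean $r/2$ otherwise. By Hoeffding's inequality, it deviates by more than $r/16$ in a specified direction with probability at most $e^{-r/128}$. A union bound proves part 2.

In a decisive outcome, the weight of an edge outside $\hat T$ is at most $W3^{-r/8}\le\gamma/m^2$ times that of any edge inside. At most $m^{2i}$ trees have exactly $i$ edges outside $\hat T$. The total weight of all trees is therefore at most $\sum_{i\ge0}\gamma^i$ times the weight of $\hat T$. This proves part 3. ∎

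### 2.3 Numerical Precision

We regard each $U_e$ as an infinite string of random bits, revealed only when needed.

**Lemma 3.** *A phase can be run in $\tilde O(Q)$ rounds, revealing $O(\log n)$ bits of each $U_e$, so that it either returns the set $F$ determined by the real vector $U$ or raises an alarm. The probability of an alarm is $O(\gamma)$.*

*Proof.* Start from $\theta=0$ and perform $O(\log n)$ iterations. In each one, the vertices form $b=B^\top\operatorname{diag}(w)h(\theta)$ and obtain an approximate solution $x$ of $Lx=b$ from Theorem 2. The edges then set $\theta\leftarrow U-Bx$, using the revealed bits of $U$ and rounding to a fixed length of $O(\log n)$ bits.

Each vertex checks that $|(b-Lx)(v)|\le\gamma/(8mn^2)$, and raises an alarm otherwise. With a small enough inverse polynomial $\epsilon$, all checks pass with probability at least $1-\gamma$. Whenever they pass,
$$\|Bx-\Pi h(\theta)\|_w=\|b-Lx\|_{L^+}\le n\|b-Lx\|_2\le\gamma/(8m),$$
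regardless of what happened inside the solver.

We keep enough bits that truncation and rounding add at most another $\gamma/(8m)$ per iteration. The initial distance to the true solution is $n^{O(1)}$, and an exact iteration halves the distance. The final iterate is therefore within $\gamma/m$ of the true solution in $\|\cdot\|_w$, and hence in every coordinate.

An edge raises an alarm if its final value is within $\gamma/m$ of $\frac12\mathbb Z$. Otherwise its membership in $F$ is certain. Such an alarm requires the true $\theta_e$ to be within $2\gamma/m$ of $\frac12\mathbb Z$. By Lemma 1, this happens for some edge with probability at most $12\gamma$. Alarms are announced over the BFS tree. ∎

### 2.4 Putting It All Together

We make the sampler exact by handing rare cases to the leader. This use of a slow fallback follows an idea of Propp that is also used in [PRS25].

*Proof of Theorem 1.* Run the $r$ phases as in Lemma 3. If phase $t$ raises an alarm, $\mathsf M$ collects the weighted graph and the revealed bits of $U$. It reveals further bits and increases the precision until $F_t$ is determined. It then samples from $\mu_{w^t}$ locally, announces the tree, and the algorithm stops.

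If no alarm occurs, we test whether the outcome is decisive. The conditions on $N_e$ and the equality $|\hat T|=n-1$ are checked over the BFS tree. To certify connectivity, run Theorem 2 with unit weights on $\hat T$, zero weights elsewhere, and $b=\mathbf 1-n\mathbf 1_{\{\mathsf M\}}$. Then check that every vertex other than $\mathsf M$ has a $\hat T$-neighbor with a strictly smaller value.

Passing this check proves that $\hat T$ is connected. Conversely, if $\hat T$ is a spanning tree rooted at $\mathsf M$, the exact solution at each vertex exceeds that at its parent by at least one. The check then passes with high probability.

If any test fails, $\mathsf M$ collects the graph and samples from $\mu_{w^r}$. If all tests pass, $\mathsf M$ tosses a coin. With probability $1-\gamma$ the output is $\hat T$. Otherwise $\mathsf M$ collects the graph and samples from
$$\gamma^{-1}\big(\mu_{w^r}-(1-\gamma)\mathbf 1_{\{\hat T\}}\big),$$
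which is a probability distribution by Lemma 2(3).

*Correctness.* Let $\tau$ be the phase of the first alarm, or $r$ if there is none. Conditioned on the vectors $U$ and all other coins of phases $1,\dots,\tau$, the output has law $\mu_{w^\tau}$. Each new $U$ is independent of this history, so Lemma 2(1) holds for the filtration it generates. Optional stopping gives $\mathbb E[\mu_{w^\tau}]=\mu_w$.

*Cost.* Unless the graph is collected, the algorithm takes $\tilde O(Q)$ rounds. Collection takes $O(m+D)$ rounds and has probability $O(\gamma\log n)$. The leader can sample any of the distributions above edge by edge, computing conditional probabilities with the Matrix-Tree theorem. By Lemma 1, accuracy $2^{-i}$ fails to determine $F_t$ with probability $O(m2^{-i})$. Local computation therefore takes expected polynomial time. ∎

## 3 Fast Laplacian Solving via Aggregations

We now prove Theorem 2. In this section, adjacency refers to edges of positive weight.

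Let $\lambda_0$ be the least power of two that is at least $2nW$. Put $\lambda_j=2^{-j}\lambda_0$, and let $K=O(\log n)$ be the first index with $\lambda_K\le n^{-2}$. For $0\le j\le K$ define
$$A_j=L+\lambda_jI,\qquad R_j=\lambda_jA_j^{-1}.$$
The matrix $A_j$ is strictly diagonally dominant with nonpositive off-diagonal entries, so $A_j^{-1}\ge0$. Thus $R_j$ is symmetric and stochastic. The identity $A_j^{-1}=A_{j-1}^{-1}+\lambda_jA_{j-1}^{-1}A_j^{-1}$ gives
$$R_{j-1}\le2R_j.\tag{2}$$

### 3.1 Labels

Let $\beta=\lceil\log_2(4n)\rceil$. Each vertex independently draws a number $\zeta(v)$. For $1\le i\le\beta$, it equals each of $2^i$ and $-2^i$ with probability $2^{-i-1}$. Otherwise it is zero. This gives two *test vectors*, $\mathbf 1+\max(\zeta,0)$ and $\mathbf 1+\max(-\zeta,0)$. Independent repetitions give $d=\Theta(\log n)$ test vectors $\xi_1,\dots,\xi_d$, with entries in $[1,9n]$.

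Set $\delta=1/(250\beta)$, and fix a power of two $\eta=n^{-\Theta(1)}$ with $8\eta^2nW\le\lambda_K$.

**Definition 2 (Labels).** A *labeling of scale $j$* is a map $\ell_j:V\to(\eta\mathbb Z)^d$ such that, for all $v$ and $i$,
$$\big|\ell_j(v)_i-\delta^{-1}\ln (R_j\xi_i)(v)\big|\le\eta .$$

**Lemma 4.** *With high probability, the following holds for all $j$, all labelings $\ell_j$ and all vertices $u,v$. If $\|\ell_j(u)-\ell_j(v)\|_\infty<2$, then*
$$\sum_y\min\{R_j[u,y],R_j[v,y]\}\ge\tfrac12 .$$

*Proof.* Fix $j,u,v$ for which the sum is less than $1/2$, and put $\Delta=R_j[u,*]-R_j[v,*]$. Then $\|\Delta\|_1>1$. Coordinates with $|\Delta_y|<2^{-\beta}$ contribute at most $1/4$ to this norm.

For every other coordinate there is an $i\in\{1,\dots,\beta\}$ with $1\le2^i|\Delta_y|\le2$. Hence $|\zeta(y)\Delta_y|\ge1$ with probability at least $|\Delta_y|/2$. At least one such term exists with probability at least $1-e^{-3/8}>0.3$. Flipping its sign changes $\langle\Delta,\zeta\rangle$ by at least two. Since the signs are uniform given the magnitudes,
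$$\Pr\big[|\langle\Delta,\zeta\rangle|\ge1\big]>0.15 .$$

We have $\mathbb E|\zeta(y)|=\beta$. By Markov's inequality, $(R_j|\zeta|)(u)+(R_j|\zeta|)(v)\le40\beta$ with probability at least $0.95$.

Both events hold with probability at least $0.1$. In that case, for one of the two test vectors $\xi$, the numbers $(R_j\xi)(u)$ and $(R_j\xi)(v)$ lie in $[1,41\beta]$ and differ by at least $1/2$. Their logarithms differ by at least $1/(82\beta)>3\delta$. The corresponding label coordinates differ by more than $3-2\eta\ge2$.

All $d/2$ repetitions fail with probability at most $0.9^{d/2}$. A union bound over $j,u,v$ finishes the proof. ∎

From now on we assume the conclusion of Lemma 4.

### 3.2 Hat Functions

For $\ell:V\to\mathbb R^q$ and $z\in\mathbb Z^q$, define
$$\phi^\ell_z(v)=\Pr_{s}\big[\lfloor\ell(v)+s\mathbf 1\rfloor=z\big],$$
where $s$ is uniform in $[0,1)$. These are the piecewise linear basis functions of the Freudenthal–Kuhn triangulation, evaluated at $\ell(v)$. We call the nonzero vectors $\phi_z^\ell$ the *hats of $\ell$*. They are nonnegative and sum to $\mathbf 1$. The *color* of $\phi^\ell_z$ is $\sum_iz_i\bmod(q+1)$.

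**Lemma 5.**

1. *Hats of the same color have disjoint supports.*
2. *If $u$ and $v$ lie in the support of one hat, then $\|\ell(u)-\ell(v)\|_\infty<2$.*
3. $\sum_z(\phi^\ell_z(u)-\phi^\ell_z(v))^2\le4q\sum_i\min\{1,(\ell(u)_i-\ell(v)_i)^2\}$.
4. *For a concatenation $(\ell,\ell')$, summing $\phi^{(\ell,\ell')}_{(z,z')}$ over $z'$ gives $\phi^\ell_z$, and summing it over $z$ gives $\phi^{\ell'}_{z'}$.*

*Proof.* As $s$ runs through $[0,1)$, each coordinate of $\lfloor\ell(v)+s\mathbf 1\rfloor$ increases at most once, by one. The vectors that occur have distinct coordinate sums among $q+1$ consecutive integers, which proves part 1. If $\phi_z^\ell(v)>0$ then $\|\ell(v)-z\|_\infty<1$, which proves part 2.

For part 3, use the same $s$ at $u$ and $v$. Coordinate $i$ is rounded differently with probability $\min\{1,|\ell(u)_i-\ell(v)_i|\}$. Thus $\sum_z|\phi^\ell_z(u)-\phi^\ell_z(v)|$ is at most twice the sum of these probabilities. Square this inequality and apply Cauchy–Schwarz. Part 4 takes the marginals of a joint distribution. ∎

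A single hat may have large energy compared with the size of its support. The next lemma controls the hats collectively.

**Lemma 6.** *Let $\psi$ range over the hats of $\ell_j$, or over the hats of $(\ell_{j-1},\ell_j)$. Let $Y\in\mathbb R^V$ satisfy $A_jY\ge0$. Suppose numbers $c_\psi$ satisfy $c_\psi^2\le Y(v)$ whenever $\psi(v)>0$. Then*
$$\sum_\psi c_\psi^2\,\|\psi\|_{A_j}^2\le O(\log^5n)\cdot\lambda_j\sum_vY(v).$$

*Proof.* We have $Y\ge0$ because $A_j^{-1}\ge0$. The term $\lambda_jI$ of $A_j$ contributes at most $\lambda_j\sum_vY(v)$, since $\sum_\psi\psi(v)^2\le1$.

If $\psi(u)\ne\psi(v)$, then $u$ or $v$ is in the support of $\psi$, so $c_\psi^2\le Y(u)+Y(v)$. The term $L$ therefore contributes at most $\langle Y,\sigma\rangle$, where
$$\sigma(u)=\sum_vw_{uv}\sum_\psi(\psi(u)-\psi(v))^2 .$$

Each of the at most $2d$ label coordinates comes from a vector $g=R_a\xi$, where $a\in\{j-1,j\}$ and $\xi$ is a test vector. This vector satisfies $1\le g\le9n$ and
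$$Lg=\lambda_a(\xi-g)\ge-2\lambda_jg .$$
Write $t_{uv}=\ln g(v)-\ln g(u)$. Since $\ln g\ge0$,
$$\sum_vw_{uv}\big(e^{t_{uv}}-1-t_{uv}\big)=-\frac{(Lg)(u)}{g(u)}+(L\ln g)(u)\le\big(A_j(2+\ln g)\big)(u).\tag{3}$$

In this coordinate, the labels of $u$ and $v$ differ by at most $|t_{uv}|/\delta+2\eta$. Also, $\min\{1,t^2\}\le3(e^t-1-t)$ for every real $t$. The corresponding minimum in Lemma 5(3) is therefore at most
$$6\delta^{-2}\big(e^{t_{uv}}-1-t_{uv}\big)+8\eta^2 .$$
Multiply by $w_{uv}$ and sum over $v$ and over the coordinates. Using (3) and $8\eta^2nW\le\lambda_j=(A_j\mathbf 1)(u)$, we get
$$\sigma\le A_jp,\qquad\text{where}\quad p=8d\sum_g\big(1+6\delta^{-2}(2+\ln g)\big).$$
Here $\|p\|_\infty=O(d^2\delta^{-2}\log n)=O(\log^5n)$. Both $Y$ and $A_jY$ are nonnegative, so
$$\langle Y,\sigma\rangle\le\langle Y,A_jp\rangle=\langle A_jY,p\rangle\le\|p\|_\infty\langle A_jY,\mathbf 1\rangle=\|p\|_\infty\,\lambda_j\sum_vY(v).\qquad∎$$

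### 3.3 Analysis of the Preconditioner

We apply Lemma 6 with $Y$ proportional to a local variance. For $f\in\mathbb R^V$, put
$$f_j=R_jf,\qquad Y_j=R_j(f^2)-f_j^2 .$$
Thus $f_j(v)$ and $Y_j(v)$ are the mean and variance of $f$ under the distribution $R_j[v,*]$.

**Lemma 7.**

1. $A_jY_j\ge\lambda_j(f-f_j)^2\ge0$.
2. $\lambda_j\|f-f_j\|_2^2\le\lambda_j\sum_vY_j(v)\le2\|f\|_L^2$.
3. *For $j\ge1$, we have $Y_{j-1}+(f_{j-1}-f_j)^2\le2Y_j$.*
4. *For each hat $\phi^{\ell_j}_z$ there is a number $a_{j,z}$ such that $(a_{j,z}-f_j(v))^2\le8Y_j(v)$ throughout its support.*

*Proof.* For any vector $y$,
$$(L(y^2))(u)=2y(u)(Ly)(u)-\sum_vw_{uv}(y(u)-y(v))^2 .$$
Take $y=f_j$, and use $Lf_j=\lambda_j(f-f_j)$ and $A_jR_j(f^2)=\lambda_jf^2$. This gives
$$(A_jY_j)(u)=\lambda_j(f(u)-f_j(u))^2+\sum_vw_{uv}(f_j(u)-f_j(v))^2,$$
which proves part 1.

Summing part 1 over the vertices gives the first inequality of part 2. For the second, note that $\sum_vY_j(v)=f^\top(I-R_j^2)f$ and $\lambda_j(I-R_j^2)\preceq2\lambda_j(I-R_j)\preceq2L$.

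The left side of part 3, evaluated at $v$, equals $\sum_yR_{j-1}[v,y](f(y)-f_j(v))^2$. By (2), this is at most $2Y_j(v)$.

For part 4, let $u$ minimize $Y_j$ over the support of the hat, and set $a_{j,z}=f_j(u)$. For $v$ in the support and any vertex $y$,
$$(f_j(u)-f_j(v))^2\le2(f(y)-f_j(u))^2+2(f(y)-f_j(v))^2 .$$
Sum over $y$ with weights $\min\{R_j[u,y],R_j[v,y]\}$. By Lemmas 4 and 5(2), these weights total at least $1/2$. Hence
$$(f_j(u)-f_j(v))^2\le4Y_j(u)+4Y_j(v)\le8Y_j(v).\qquad∎$$

**Definition 3 (Preconditioner).** Fix $0\le k\le K$, and take

- the indicator vectors of single vertices;
- the hats of $(\ell_{j-1},\ell_j)$ for $1\le j\le k$;
- the hats of $\ell_k$.

Replace each hat by its restrictions to the connected components of its support. Call the resulting list of vectors $\Psi_k$, and define
$$Z_k=\sum_{\psi\in\Psi_k}\frac{\psi\psi^\top}{\|\psi\|_{A_k}^2}.$$

By Lemma 5(1), $\Psi_k$ splits into at most $\chi=(K+2)(2d+1)=O(\log^2n)$ *classes*, each consisting of vectors with disjoint supports.

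**Lemma 8.** *There is a $\kappa=O(\log^6n)$ such that, for every $k$, every $f\in\mathbb R^V$ can be written as $\sum_{\psi\in\Psi_k}c_\psi\psi$ with*
$$\sum_\psi c_\psi^2\|\psi\|_{A_k}^2\le\kappa\|f\|_{A_k}^2 .$$

*Proof.* Call the left side the *cost*. No edge joins two components of one support, so splitting a hat does not change the cost. We may therefore work with whole hats.

Let $\bar f_j=\sum_za_{j,z}\phi_z^{\ell_j}$, and write
$$f=(f-\bar f_0)+\sum_{j=1}^k(\bar f_{j-1}-\bar f_j)+\bar f_k .$$

*The first term.* Expand it in indicator vectors. Lemma 7(4) and convexity give $(\bar f_0-f_0)^2\le8Y_0$. With Lemma 7(2), this yields $\|f-\bar f_0\|_2^2\le18\sum_vY_0(v)$. The diagonal entries of $A_k$ are at most $2\lambda_0$, so the cost is at most $72\|f\|_L^2$.

*The middle terms.* By Lemma 5(4),
$$\bar f_{j-1}-\bar f_j=\sum_{z,z'}(a_{j-1,z}-a_{j,z'})\,\phi^{(\ell_{j-1},\ell_j)}_{(z,z')}.$$
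The support of the hat indexed by $(z,z')$ lies in the supports of both $\phi_z^{\ell_{j-1}}$ and $\phi_{z'}^{\ell_j}$. On this support, parts 3 and 4 of Lemma 7 give
$$(a_{j-1,z}-a_{j,z'})^2\le3\big(8Y_{j-1}+(f_{j-1}-f_j)^2+8Y_j\big)\le72Y_j .$$
By Lemma 7(1), we can apply Lemma 6 with $Y=72Y_j$. Since $A_k\preceq A_j$, Lemma 7(2) bounds the cost of this term by $O(\log^5n)\|f\|_L^2$.

*The last term.* On the support of $\phi_z^{\ell_k}$,
$$a_{k,z}^2\le2f_k^2+16Y_k\le16R_k(f^2).$$
Since $A_kR_k(f^2)=\lambda_kf^2\ge0$, we can apply Lemma 6 with $Y=16R_k(f^2)$. The cost is $O(\log^5n)\,\lambda_k\|f\|_2^2$.

Adding the $k+2=O(\log n)$ costs proves the lemma. ∎

**Lemma 9.** $\ \kappa^{-1}A_k^{-1}\preceq Z_k\preceq2\chi A_k^{-1}$.

*Proof.* Given $b$, decompose $f=A_k^{-1}b$ as in Lemma 8. Cauchy–Schwarz gives
$$b^\top A_k^{-1}b=\sum_\psi c_\psi\,\psi^\top b\le\big(\kappa\,b^\top A_k^{-1}b\big)^{1/2}\big(b^\top Z_kb\big)^{1/2},$$
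which is the lower bound.

For the upper bound, let $X$ have as its columns the vectors $\psi/\|\psi\|_{A_k}$ of one class. A vertex lies in at most one of their supports, and an edge touches at most two. Therefore $X^\top A_kX\preceq2I$, which is equivalent to $XX^\top\preceq2A_k^{-1}$. Sum over the classes. ∎

### 3.4 Distributed Implementation

**Lemma 10.** *Suppose each vertex knows its labels of scales $0,\dots,k$. After $\tilde O(Q)$ rounds of setup, $Z_k$ can be applied to a vector with $O(\log n)$-bit entries using $\chi$ aggregations.*

*Proof.* Neighbors exchange labels, so each vertex knows all hat values at itself and at its neighbors. These values are multiples of $\eta$.

Fix a class. Declare an edge active if its endpoints lie in the support of the same hat of that class. The support of each $\psi$ in the class is then a component of the active subgraph.

During setup, one aggregation computes $\|\psi\|_{A_k}^2=\sum_v\psi(v)(A_k\psi)(v)$ for all $\psi$ in the class. Given a vector $y$, one aggregation computes all the products $\psi^\top y$. Each vertex then adds up its at most $\chi$ contributions to $Z_ky$. ∎

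*Proof of Theorem 2.* Suppose $Z_k$ is available. Let $M=A_{k+1}$ if $k<K$, and let $M=L$ if $k=K$. In both cases, the eigenvalues of $M^{1/2}A_k^{-1}M^{1/2}$ on the range of $M$ lie in $[1/2,1]$. For a right-hand side $y$ in this range, start from $x=0$ and iterate
$$x\leftarrow x+\frac1{2\chi}Z_k(y-Mx).$$
By Lemma 9, each step multiplies $\|x-M^+y\|_M$ by at most $1-1/(4\chi\kappa)$. Relative error $\epsilon$ is reached after $O(\log^8n\,\log(1/\epsilon))$ steps. Each step uses one exchange between neighbors and one application of $Z_k$.

We round the iterates to $O(\log(n/\epsilon))$ bits. Each rounding perturbs the error by at most $\epsilon n^{-C}$, for a constant $C$ of our choice, and later steps do not amplify the perturbation. This suffices because a nonzero $y$ with $O(\log n)$-bit entries has $\|M^+y\|_M\ge n^{-O(1)}$. Longer numbers are aggregated in blocks of $O(\log n)$ bits, which accounts for the second factor of $\log(1/\epsilon)$.

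It remains to construct the labels. Since $\lambda_0I\preceq A_0\preceq2\lambda_0I$, systems in $A_0$ are solved by the iteration $x\leftarrow x+(y-A_0x)/(2\lambda_0)$, which at least halves the error in each step.

Once we can solve systems in $A_k$, we compute the $d$ vectors $R_k\xi_i$ to inverse polynomial accuracy. Their entries are at least one, so each vertex can take logarithms and obtain labels satisfying Definition 2. This makes $Z_k$ available, and with it a solver for the next matrix.

Lemma 9 holds for *every* choice of labelings satisfying Definition 2. The bounds $\chi$ and $\kappa$ therefore do not deteriorate as $k$ grows. After $d(K+1)=O(\log^2n)$ solves we have $Z_K$, and one more solve gives $x$.

With high probability, the conclusion of Lemma 4 holds and all aggregations succeed. (For very small $\epsilon$, the $O(\log(1/\epsilon))$ blocks per number shrink to $O(1+\log_n(1/\epsilon))$ but the number of aggregations may be superpolynomial. In that case, when $\log(1/\epsilon)>n$, the leader simply collects the input and solves the system within the stated bound.) We fix the schedule and word lengths in advance, so the algorithm stops on time even if one of these events, or the connectivity assumption, fails. ∎

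## 4 Conclusion

With polynomially bounded weights, an exact random spanning tree can be sampled using polylogarithmically many calls to the primitive that underlies distributed minimum spanning tree algorithms. We have not optimized the logarithms. As written, the sampler uses $O(\log^{14}n)$ aggregations.

Three questions remain. Can unweighted networks of small diameter be handled in $n^{1/2-\Omega(1)}$ rounds? Can the test vectors, which are the solver's only random choices outside the aggregations, be found deterministically? Is there an analogous preconditioner for directed Laplacians?
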